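# A Short Proof of Duality for a Mixed $H_2/l_1$ Optimisation Problem

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Wu, Chen and Chu identified the dual of the general discrete-time single-input single-output (SISO) mixed $H_2/l_1$ control problem by passing to the limit in two families of finite dimensional problems. This paper proves their theorem by extending a single linear functional, in a norm weighted by the optimal value. The assumptions are theirs: the $l_1$ constraint is strictly feasible, and the polynomial occurring in it has all its zeros in the open unit disk. No truncation, compactness argument or multiplier theorem is used. The proof also shows that the dual supremum is attained, with one of the two scalar multipliers equal to zero.

**Keywords**: Mixed $H_2/l_1$ control, strong duality, minimum distance problem, Hahn–Banach theorem.

## I. INTRODUCTION

Under the Youla parameterisation, the closed-loop maps of a stabilised plant depend affinely on a stable free parameter. Mixed $H_2/l_1$ design chooses this parameter to make one such map small in the $H_2$-norm, subject to a bound on the $l_1$-norm of another. The resulting problem is convex and infinite dimensional. Its dual supplies lower bounds on the achievable performance, and it is important to know that these bounds are sharp.

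Voulgaris [10] used duality to solve the SISO problem in which the two maps coincide. Elia and Dahleh [5] derived a dual for multi-block problems described by zero interpolation conditions. For the general SISO problem without interpolation conditions, Wu and Chu [13] gave converging upper and lower approximations, and Wu, Chen and Chu [11], [12] obtained a dual with no gap. The proof in [12] splits the variables into positive and negative parts and dualises two truncations of the primal problem by a Lagrange multiplier theorem. It then identifies the results with two truncations of the proposed dual and invokes the two convergence results of [13].

The absence of a gap, together with dual attainment, can also be deduced from the general Fenchel–Rockafellar theorem [8] by checking a continuity condition and computing conjugate functions. That route leaves the essential step to a strong duality theorem, whose usual proof requires a separation argument for the epigraph of a convex function.

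This paper gives a direct proof. The observation behind it is that, when the two closed-loop norms are divided by the constraint level and by the optimal norm respectively, their maximum is always at least one. Hence a certain point has distance at least one from a linear subspace. A functional witnessing this distance is, after rescaling, a solution of the dual. Apart from the description of the duals of $l_1$ and $l_2$, the only theorem quoted is the Hahn–Banach extension theorem for a norm.

The ingredients are classical. The functional is constructed as in the standard proof of minimum distance duality [6, Ch. 5] (see also [9]). That duality was applied to $l_1$ control by Dahleh and Pearson [3], and Banach space duality was applied to multiobjective $H_2/H_\infty$ control in [4]. Describing a trade-off by a weighted maximum is the Tchebycheff scalarisation of multicriteria optimisation [1], and variational problems with several error criteria are studied in [7]. The contribution here is the short proof of the theorem of [12] obtained by combining these ideas.

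## II. Notation and mathematical preliminaries

The notation follows [12]. A real sequence $(G(k))_{k\ge0}$ is identified with the series $\hat G=\sum_k G(k)\lambda^k$, so that products are convolutions. The spaces $l_1\subset l_2\subset l_\infty$ carry their usual norms, and $\|\cdot\|_2$ is the $H_2$-norm. Under the pairing $\langle x,y\rangle=\sum_k x(k)y(k)$, we have $(l_1)^*=l_\infty$ and $(l_2)^*=l_2$ isometrically.

For a real polynomial $\hat V$, let $V^T$ be the transpose of the matrix of multiplication by $\hat V$. Thus $V^T$ acts on $l_\infty$ by the finite sum $(V^Ty)(k)=\sum_j V(j)y(k+j)$, and

$$\langle \hat Q\hat V,y\rangle=\langle \hat Q,V^Ty\rangle,\qquad \hat Q\in l_1,\ y\in l_\infty. \tag{1}$$

We use the Hahn–Banach theorem in the following form [2, Theorem 1.1].

*Lemma 1:* Let $p$ be a norm on a real vector space $X$, and let $f$ be a linear functional on a subspace $S$ with $|f|\le p$ on $S$. Then $f$ extends to a linear functional on $X$ with $|f|\le p$ on $X$.

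## III. Mixed $H_2/l_1$ optimisation problem

The data are $\hat T_1\in l_1$, $\hat T_2\in l_2$, real monic polynomials $\hat V_1,\hat V_2$, and a constant $\gamma$. As in [12], it is assumed throughout that

$$\gamma>\inf_{\hat Q\in l_1}\|\hat T_1-\hat Q\hat V_1\|_1 \tag{2}$$

and that $\hat V_1=\prod_{i=1}^m(\lambda-\lambda_i)$ with all $|\lambda_i|<1$. In particular $\gamma>0$. Put

$$L=\frac{\|\hat T_1\|_1+\gamma}{\prod_{i=1}^m(1-|\lambda_i|)},\qquad 
\xi=\left\{\hat Q\in l_1 \;\middle|\; \|\hat T_1-\hat Q\hat V_1\|_1\le\gamma,\ \|\hat Q\|_1\le L\right\}. \tag{3}$$

The primal problem, which is problem (17) of [12], is

$$\mu=\inf_{\hat Q\in\xi}\|\hat T_2-\hat Q\hat V_2\|_2^2. \tag{4}$$

The second constraint in $\xi$ is redundant. This fact is due to [13], and we include a proof.

*Lemma 2:* If $\hat Q\in l_1$ and $\|\hat T_1-\hat Q\hat V_1\|_1\le\gamma$, then $\hat Q\in\xi$.

*Proof:* Multiplication by $\lambda$ preserves the $l_1$-norm. Hence $\|(\lambda-\lambda_i)\hat G\|_1\ge(1-|\lambda_i|)\|\hat G\|_1$ for every absolutely summable complex sequence $\hat G$. Applying this to each factor of $\hat V_1$ gives

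$$\|\hat Q\|_1\prod_{i=1}^m(1-|\lambda_i|)\le\|\hat Q\hat V_1\|_1\le\|\hat T_1\|_1+\gamma. \qquad\blacksquare$$

By (2) and lemma 2, the set $\xi$ is nonempty, so $0\le\mu<\infty$.

## IV. A distance problem and its functional

In this section suppose that $\mu>0$. On $X=l_1\times l_2$ define the norm

$$p(\hat\Psi,\hat\Phi)=\max\left\{\frac{\|\hat\Psi\|_1}{\gamma},\ \frac{\|\hat\Phi\|_2}{\sqrt\mu}\right\}. \tag{5}$$

Consider the point $T=(\hat T_1,\hat T_2)$ and the subspace $M=\{(\hat Q\hat V_1,\hat Q\hat V_2)\mid \hat Q\in l_1\}$. Then

$$p(T-z)\ge1\qquad\text{for all } z\in M. \tag{6}$$

Indeed, if the first ratio in $p(T-z)$ is at most one, then the corresponding $\hat Q$ lies in $\xi$ by lemma 2, and the second ratio is at least one by (4).

*Proposition 1:* If $\mu>0$, there exist $u_1\in l_\infty$ and $u_2\in l_2$, with $u_2\ne0$, such that

$$V_1^Tu_1+V_2^Tu_2=0,\qquad 
\langle\hat T_1,u_1\rangle+\langle\hat T_2,u_2\rangle=1,\qquad 
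\gamma\|u_1\|_\infty+\sqrt\mu\,\|u_2\|_2\le1. \tag{7}$$

*Proof:* By (6), $T\notin M$. Therefore $f(tT-z)=t$, for $t\in R$ and $z\in M$, defines a linear functional on the span of $T$ and $M$. It satisfies $|f|\le p$, because $p(tT-z)=|t|\,p(T-z/t)\ge|t|$ for $t\ne0$. Extend $f$ to $X$ by lemma 1, and write the extension as

$$f(\hat\Psi,\hat\Phi)=\langle\hat\Psi,u_1\rangle+\langle\hat\Phi,u_2\rangle,\qquad u_1\in l_\infty,\ u_2\in l_2.$$

The first relation in (7) follows from (1), since $f$ vanishes on $M$. The second is $f(T)=1$. The third follows by taking the supremum of $f$ over the unit ball of $p$, which is the product of the balls $\|\hat\Psi\|_1\le\gamma$ and $\|\hat\Phi\|_2\le\sqrt\mu$.

If $u_2=0$, then (7) gives, for every $\hat Q\in l_1$,

$$1=\langle\hat T_1-\hat Q\hat V_1,u_1\rangle\le\|\hat T_1-\hat Q\hat V_1\|_1/\gamma,$$

which contradicts (2). $\blacksquare$

## V. The dual of the mixed $H_2/l_1$ problem

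Let $D$ be the set of all $\omega=(y_1^*,y_2^*,w_1^*,w_2^*)\in l_\infty\times l_2\times R\times R$ satisfying

$$\|y_1^*\|_\infty\le w_1^*,\qquad \|V_1^Ty_1^*+V_2^Ty_2^*\|_\infty\le w_2^*. \tag{8}$$

These are the componentwise constraints (56) of [12], written with norms. Define

$$\varphi(\omega)=-\tfrac14\|y_2^*\|_2^2-\gamma w_1^*-Lw_2^*-\langle\hat T_1,y_1^*\rangle-\langle\hat T_2,y_2^*\rangle. \tag{9}$$

The dual problem, which is problem (58) of [12], is

$$\upsilon=\sup_{\omega\in D}\varphi(\omega). \tag{10}$$

Take any $\hat Q\in\xi$ and $\omega\in D$, and put $\hat\Psi=\hat T_1-\hat Q\hat V_1$ and $\hat\Phi=\hat T_2-\hat Q\hat V_2$. Using (1) and completing the square,

$$\begin{aligned}
\|\hat\Phi\|_2^2-\varphi(\omega)={}&\|\hat\Phi+\tfrac12y_2^*\|_2^2+\left[\gamma w_1^*+\langle\hat\Psi,y_1^*\rangle\right]\\
&+\left[Lw_2^*+\langle\hat Q,V_1^Ty_1^*+V_2^Ty_2^*\rangle\right].
\end{aligned} \tag{11}$$

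Both brackets are nonnegative by (3) and (8). This proves the usual weak duality inequality.

*Proposition 2:* The values of (4) and (10) satisfy $\upsilon\le\mu$.

Propositions 1 and 2 now give the main result. Its first assertion is Proposition 5 of [12].

*Proposition 3:* Under the assumptions of section III, $\mu=\upsilon$. Moreover, the supremum in (10) is attained at a point with $w_2^*=0$.

*Proof:* By proposition 2, it suffices to find $\omega\in D$ with $w_2^*=0$ and $\varphi(\omega)\ge\mu$. If $\mu=0$, take $\omega=0$. Otherwise take $u_1,u_2$ from proposition 1 and set

$$s=\frac{2\sqrt\mu}{\|u_2\|_2},\qquad \omega=\left(-su_1,\ -su_2,\ s\|u_1\|_\infty,\ 0\right). \tag{12}$$

The first relation in (7) shows that $\omega\in D$. The other two give

$$\varphi(\omega)=-\mu+s\left(1-\gamma\|u_1\|_\infty\right)\ge-\mu+s\sqrt\mu\,\|u_2\|_2=\mu. \qquad\blacksquare$$

## VI. Conclusions

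For a strictly feasible $l_1$ constraint, and with the zeros of $\hat V_1$ in the open unit disk, the duality theorem of [12] reduces to the distance inequality (6). The infinitely many equality constraints that led to truncation in [12] are absorbed into the subspace $M$, whose dimension and closedness play no part in the argument. Each assumption has one task: the location of the zeros makes the bound $L$ redundant, and strict feasibility ensures that $u_2\ne0$. Since the dual optimum is attained with $w_2^*=0$, the constant $L$ can be removed from the dual, and the second constraint in (8) can be replaced by the equation $V_1^Ty_1^*+V_2^Ty_2^*=0$.
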